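\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EO}{\mathbf{E}_\Omega}
\newcommand{\aO}{\mathbf{a}_\Omega}
\newcommand{\AO}{{\mathcal{A}_\Omega}}
\newcommand{\Go}{\mathbf{G}^o_\Omega}
\newcommand{\Gh}{\hat{\mathbf{G}}_\Omega}

\begin{document}

\title{A Short Gridless Proof of the Noise Bound for Partially Observed Atomic Norm Soft Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm soft thresholding (AST) recovers sinusoids from noisy samples without discretizing their frequencies. Its regularization parameter is chosen as an upper bound on the expected dual atomic norm of the noise. For partially observed multiple measurement vectors (MMV), Gao et al.\ derived such a bound from a covering of the unit sphere, a frequency grid, Bernstein's inequality and a Gaussian maximal inequality. This paper gives a short proof that uses none of these. The triangle inequality is applied to the Fourier coefficients of each power of the noise periodogram, and the exponential series is then summed. The resulting bound is strictly smaller than theirs for every array size, sampling pattern and number of measurements. Separately, we show that the mean squared error (MSE) inequality usually quoted with this bound fails for very weak signals, and we prove it with a remainder that is exponentially small in the number of measurements.
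\end{abstract}

\begin{IEEEkeywords}
Atomic norm, multiple measurement vectors (MMV), regularization parameter, random trigonometric polynomial, SAR tomography
\end{IEEEkeywords}

\section{Introduction}
Synthetic aperture radar (SAR) tomography locates scatterers in elevation by estimating a few spatial frequencies from the outputs of an antenna array. AST~\cite{BTR} does this by convex optimization over a continuum of frequencies. Its regularization parameter should dominate the largest correlation between the noise and an atom, that is, the dual atomic norm of the noise.

Bounds on the mean of this norm have usually been obtained by discretization. Bhaskar, Tang and Recht~\cite{BTR} treat one fully observed vector, using Bernstein's inequality to pass to a frequency grid and then bounding a maximum of Gaussian variables. Yang and Xie~\cite{YX} extend their result to incomplete data. Li and Chi~\cite{LC} treat fully observed MMV by integrating a union bound for chi-square variables on a grid, and Wu, Yang and Xu~\cite{WYX} consider atoms of constant amplitude. Gao et al.~\cite{Gao} treat partially observed MMV, discretizing both the frequency and the unit sphere of amplitudes. Their bound is the main theoretical result of~\cite{Gao} and is the result reproved here.

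There are also arguments without a grid, which control a derivative instead. Salem and Zygmund~\cite{SZ} integrate the exponential of a random polynomial, and use Bernstein's inequality to find an interval on which it stays near its maximum. The Rice method counts level crossings through the joint law of a process and its derivative, and is applied to off-the-grid estimation in~\cite{ADG,BDDH}.

This paper avoids both discretization and derivative estimates. The devices it uses are classical. Applying an elementary inequality to the powers of a polynomial is the usual proof of Nikolskii's inequality~\cite{Nik}, \cite[Ch.~4]{DL}. Bounding the supremum of a random polynomial by its high moments is folklore, and passing from moments to an exponential moment is standard~\cite[Sec.~2.5]{Ver}. Our observation is that, for the noise periodogram, the moment bounds sum in closed form and already give better constants than those of~\cite{Gao}. The contributions are the following.
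\begin{enumerate}[1)]
\item We prove a strictly stronger form of the bound in~\cite{Gao}, using only the triangle inequality, the moment generating function of an exponential variable and Jensen's inequality.
\item We show that the same estimate also implies the bound in~\cite{LC} and extends it to partial observations.
\item We give a counterexample to the MSE inequality that~\cite{Gao} quotes from~\cite{BTR}, and prove a corrected version for the same regularization parameter.
\end{enumerate}

Section~\ref{sec:pre} recalls the model and the existing bound. Section~\ref{sec:main} states the new bound, Section~\ref{sec:mse} discusses the denoising error, and Section~\ref{sec:con} concludes. The entire proof of the main result is Appendix~\ref{app:main}. Appendices~\ref{app:lc} and~\ref{app:mse} concern only the second and third contributions.

\subsubsection*{Notations}
We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\langle\mathbf{X},\mathbf{Y}\rangle=\operatorname{Re}\operatorname{tr}(\mathbf{X}^H\mathbf{Y})$. Expectation and probability are $\E$ and $\mathbb{P}$. Logarithms are natural, and $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. A trigonometric polynomial of degree at most $n$ is a sum $\sum_{|j|\le n}c_je^{i2\pi j\omega}$.

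\section{Preliminaries}\label{sec:pre}

\subsection{Partially Observed MMV}
Let $N,L\ge1$ be integers, and let $\Omega\subseteq\{1,\dots,N\}$ have $M\ge1$ elements. The observation is
\begin{equation}
\mathbf{G}_\Omega=\Go+\EO\in\mathbb{C}^{M\times L},
\end{equation}
where $\Go$ is a fixed signal. The entries of $\EO$ are independent, centered, circular complex Gaussian variables. As in~\cite{Gao}, their variance is denoted by $\sigma>0$.

\subsection{Atomic Norm Soft Thresholding}
Put $\aO(\omega)=(e^{i2\pi(n-1)\omega})_{n\in\Omega}$. The set of atoms is
\[
\AO=\{\aO(\omega)\mathbf{b}^H:\omega\in\mathbb{T},\ \mathbf{b}\in\mathbb{C}^L,\ \|\mathbf{b}\|_2=1\},
\]
and $\|\cdot\|_\AO$ is the norm whose unit ball is the convex hull of $\AO$. Its dual norm is
\begin{equation}\label{dual}
\|\mathbf{Z}\|_\AO^*=\max_{\mathbf{A}\in\AO}\langle\mathbf{Z},\mathbf{A}\rangle=\max_{\omega\in\mathbb{T}}\|\mathbf{Z}^H\aO(\omega)\|_2 .
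\end{equation}
For a regularization parameter $\tau>0$, the AST estimate is
\begin{equation}\label{ast}
\Gh=\arg\min_{\mathbf{X}}\ \frac12\|\mathbf{X}-\mathbf{G}_\Omega\|_F^2+\tau\|\mathbf{X}\|_\AO .
\end{equation}

\subsection{The Existing Bound}
With $p=4L\log(6L+\log N)$, the result of~\cite{Gao} reads
\begin{equation}\label{target}
\E\left[\|\EO\|_\AO^*\right]\le\tau_0\triangleq\frac{8\sqrt{\sigma M}}{7-8p^{-1}}\sqrt{2L\log17+\log(\pi Np+1)+1},
\end{equation}
and $\tau=\tau_0$ is the parameter recommended there.

\section{Proposed Bound}\label{sec:main}

\subsection{Exponential Moment of the Periodogram}
Define the normalized noise periodogram and its peak by
\begin{equation}\label{period}
f(\omega)=\frac{\|\EO^H\aO(\omega)\|_2^2}{\sigma M},\qquad F=\max_{\omega\in\mathbb{T}}f(\omega),
\end{equation}
so that $\|\EO\|_\AO^*=\sqrt{\sigma MF}$ by \eqref{dual}. The peak of a nonnegative trigonometric polynomial is at most its mean times its number of terms. For $f^k$, that number grows only linearly in $k$. Summing over $k$ leads to
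\begin{equation}\label{mgf}
\E\left[e^{\lambda F}\right]\le\frac{1}{(1-\lambda)^L}\left(1+2(N-1)L\frac{\lambda}{1-\lambda}\right),\qquad 0<\lambda<1 .
\end{equation}

\subsection{Choosing the Regularization Parameter}
Our main result comes from the single choice $\lambda=4/5$ in \eqref{mgf}. For all $N$, $L$, $\Omega$ and $\sigma$,
\begin{equation}\label{main}
\boxed{\ \E\left[\|\EO\|_\AO^*\right]\le\sqrt{\tfrac54\,\sigma M\,\bigl(L\log5+\log(8NL)\bigr)}<\tau_0 .\ }
\end{equation}
In particular, \eqref{target} holds. Appendix~\ref{app:main} proves \eqref{mgf} and \eqref{main}. For the values $N=12$ and $L=8$ simulated in~\cite{Gao}, the new bound is about $4.94\sqrt{\sigma M}$, while $\tau_0\approx8.54\sqrt{\sigma M}$.

\subsection{Comparison With the Fully Observed Case}
Let $N\ge2$ and $h=\log(8\pi NL\log N)$. For $M=N$, the parameter of Li and Chi~\cite[Theorem~3]{LC} corresponds in our normalization to the bound
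\[
\bigl(\E[\sqrt F]\bigr)^2\le\Bigl(1+\frac1{\log N}\Bigr)\Bigl(L+h+\sqrt{2Lh}+\sqrt{\pi L/2}+1\Bigr).
\]
This also follows from \eqref{mgf}. Another value of $\lambda$, given in Appendix~\ref{app:lc}, yields for every $\Omega$
\begin{equation}\label{lc}
\bigl(\E[\sqrt F]\bigr)^2\le\E[F]\le L+h+\sqrt{2Lh}.
\end{equation}

\section{Denoising Error}\label{sec:mse}

\subsection{The Quoted Inequality}
To motivate \eqref{target}, Gao et al.\ quote from~\cite[Theorem~1]{BTR} that $\tau\ge\E[\|\EO\|_\AO^*]$ implies
\begin{equation}\label{quoted}
\E\left[\|\Gh-\Go\|_F^2\right]\le\tau\|\Go\|_\AO,
\end{equation}
where we have dropped the factor $1/(ML)$ on both sides. This implication is not proved in~\cite{Gao}, and it is false without a remainder.

To see this, let $\mathcal{C}=\{\mathbf{Z}:\|\mathbf{Z}\|_\AO^*\le\tau\}$, let $\Pi$ be the Euclidean projection onto $\mathcal{C}$, and put $S(\mathbf{Y})=\mathbf{Y}-\Pi(\mathbf{Y})$. We use the standard facts that $\Gh=S(\mathbf{G}_\Omega)$ and that $S$ is $1$-Lipschitz in the Frobenius norm~\cite[Proposition~2]{BT}. If $\Go=\mathbf{0}$, the error is the distance from $\EO$ to the bounded set $\mathcal{C}$. Gaussian noise leaves $\mathcal{C}$ with positive probability, so the left side of \eqref{quoted} is positive, whereas the right side is zero. Both sides are continuous in $\Go$. Hence, for every finite $\tau$, \eqref{quoted} also fails for all sufficiently weak nonzero signals.

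\subsection{A Corrected Inequality}
The required correction is small. For $\tau=\tau_0$ and every signal $\Go$,
\begin{equation}\label{mse}
\sqrt{\E\left[\|\Gh-\Go\|_F^2\right]}\le\sqrt{\tau_0\|\Go\|_\AO}+\sqrt{\frac{\sigma}{6\cdot57^{L}}}.
\end{equation}
The leading term is exactly that of \eqref{quoted}, and the remainder does not depend on $M$ or $N$. The proof, in Appendix~\ref{app:mse}, combines \eqref{mgf} with the computation in~\cite[Proposition~1]{BTR}. The idea of using the Lipschitz property to obtain bounds in expectation is taken from Bellec and Tsybakov~\cite{BT}.

\section{Conclusion}\label{sec:con}
The regularization parameter of AST for partially observed MMV can be justified from two properties of the noise periodogram: it is a nonnegative trigonometric polynomial of degree less than $N$, and each of its values is a sum of $L$ independent exponential variables. These give the closed-form estimate \eqref{mgf}, which improves the bounds of~\cite{Gao} and~\cite{LC} and leads to a valid MSE guarantee.

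\appendices

\section{Derivations of \eqref{mgf} and \eqref{main}}\label{app:main}
For fixed $\omega$, the $L$ entries of $\EO^H\aO(\omega)/\sqrt{\sigma M}$ are independent circular complex Gaussian variables of variance one, because $\|\aO(\omega)\|_2^2=M$. Thus $f(\omega)$ is a sum of $L$ independent exponential variables of mean one. Its moments $m_k=\E[f(\omega)^k]$ do not depend on $\omega$, and
\begin{equation}\label{phi}
\varphi(\lambda)\triangleq\sum_{k\ge0}\frac{m_k\lambda^k}{k!}=\E\left[e^{\lambda f(\omega)}\right]=(1-\lambda)^{-L},\qquad 0<\lambda<1 .
\end{equation}

Expanding the square in \eqref{period} shows that $f$ is a trigonometric polynomial of degree at most $N-1$. For each integer $k\ge0$, the power $f^k$ therefore has at most $1+2(N-1)k$ nonzero Fourier coefficients $\int_0^1f(\omega)^ke^{-i2\pi j\omega}d\omega$. Since $f\ge0$, each has modulus at most $\int_0^1f(\omega)^kd\omega$. The triangle inequality gives
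\begin{equation}\label{power}
F^k\le\bigl(1+2(N-1)k\bigr)\int_0^1f(\omega)^k\,d\omega .
\end{equation}
Take expectations, multiply by $\lambda^k/k!$ and sum over $k$. All terms are nonnegative, so sums, integrals and expectations may be interchanged:
\begin{equation}
\E\left[e^{\lambda F}\right]\le\sum_{k\ge0}\bigl(1+2(N-1)k\bigr)\frac{m_k\lambda^k}{k!}=\varphi(\lambda)+2(N-1)\lambda\varphi'(\lambda).
\end{equation}
By \eqref{phi}, this is \eqref{mgf}.

At $\lambda=4/5$, Jensen's inequality gives
\begin{equation}\label{jensen}
\exp\Bigl(\tfrac45\bigl(\E[\sqrt F]\bigr)^2\Bigr)\le\E\left[e^{4F/5}\right]\le5^L\bigl(1+8(N-1)L\bigr)\le8NL\cdot5^L .
\end{equation}
Taking logarithms proves the first inequality in \eqref{main}. The second holds term by term, since $p>4L$ and hence
\begin{equation}\label{compare}
\frac54<\frac{64}{49}<\Bigl(\frac{8}{7-8p^{-1}}\Bigr)^2,\qquad L\log5<2L\log17,\qquad 8NL<\pi Np .
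\end{equation}
This proves \eqref{main}, and with it \eqref{target}.\hfill$\blacksquare$

\section{Derivation of \eqref{lc}}\label{app:lc}
Put $u=\sqrt{2h/L}$ and $\lambda=u/(1+u)$. By Jensen's inequality and \eqref{mgf},
\begin{equation}\label{ubound}
\E[F]\le\Bigl(1+\frac1u\Bigr)\Bigl(L\log(1+u)+\log\bigl(1+2(N-1)Lu\bigr)\Bigr).
\end{equation}
The trapezoidal rule overestimates $\int_1^{1+u}dx/x$, so $(1+1/u)\log(1+u)\le1+u/2$.

For $N\ge2$ we have $8\pi\log N\le N^5$, and therefore $h\le6\log N+\log L\le6L\log N$. It follows that $Lu=\sqrt{2Lh}\le L\sqrt{12\log N}\le5L\log N$, and so
\[
1+2(N-1)Lu\le10NL\log N\le e^h .
\]
Inserting both estimates in \eqref{ubound} gives $\E[F]\le L+Lu/2+h+h/u=L+h+\sqrt{2Lh}$.\hfill$\blacksquare$

\section{Derivation of \eqref{mse}}\label{app:mse}
Let $\tau=\tau_0$, and let $\mathcal{C}$, $\Pi$ and $S$ be as in Section~\ref{sec:mse}. By Markov's inequality, \eqref{jensen} and the first comparison in \eqref{compare},
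\begin{equation}\label{tail}
\delta\triangleq\mathbb{P}(\EO\notin\mathcal{C})\le8NL\cdot5^L\exp\Bigl(-\frac{4\tau_0^2}{5\sigma M}\Bigr)\le\frac{8NL\cdot5^L}{e\pi Np\cdot289^L}\le\frac{1}{4\cdot57^L},
\end{equation}
where the last step uses $e\pi p>32L$.

We first replace the noise by its projection $\mathbf{W}=\Pi(\EO)$. This matrix is bounded, and it has mean zero because both $\mathcal{C}$ and the law of $\EO$ are symmetric. Put $\mathbf{X}=S(\Go+\mathbf{W})$ and $\mathbf{Z}=\Pi(\Go+\mathbf{W})$, so that $\mathbf{X}-\Go=\mathbf{W}-\mathbf{Z}$. Since $\mathbf{W}\in\mathcal{C}$, the variational inequality for the projection gives $\langle\mathbf{X},\mathbf{W}-\mathbf{Z}\rangle\le0$. Since $\mathbf{Z}\in\mathcal{C}$, we obtain
\[
\|\mathbf{X}-\Go\|_F^2=\langle\mathbf{X},\mathbf{W}-\mathbf{Z}\rangle+\langle\Go,\mathbf{Z}\rangle-\langle\Go,\mathbf{W}\rangle\le\tau_0\|\Go\|_\AO-\langle\Go,\mathbf{W}\rangle .
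\]
Taking expectations,
\begin{equation}\label{clipped}
\E\left[\|\mathbf{X}-\Go\|_F^2\right]\le\tau_0\|\Go\|_\AO .
\end{equation}

It remains to bound the effect of the replacement. As $S$ is $1$-Lipschitz, $\|\Gh-\mathbf{X}\|_F\le d$, where $d=\|\EO-\mathbf{W}\|_F$ is the distance from $\EO$ to $\mathcal{C}$. The Gaussian Poincar\'e inequality states that $\operatorname{Var}(g)\le v\,\E[\|\nabla g\|_2^2]$ for a Lipschitz function $g$ of independent real Gaussian variables of variance $v$. (See~\cite[Theorem~3.20]{BLM} for continuously differentiable $g$; the Lipschitz case follows by smoothing.)

Here $v=\sigma/2$. The function $d$ is $1$-Lipschitz and attains its minimum value $0$ throughout $\mathcal{C}$, so its gradient vanishes almost everywhere on $\mathcal{C}$. Hence $\operatorname{Var}(d)\le\sigma\delta/2$. The Cauchy--Schwarz inequality also gives $(\E[d])^2\le\delta\,\E[d^2]$. Together with \eqref{tail}, these imply
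\begin{equation}\label{dist}
\E\left[\|\Gh-\mathbf{X}\|_F^2\right]\le\E[d^2]\le\frac{\sigma\delta}{2(1-\delta)}\le\frac{\sigma}{6\cdot57^L}.
\end{equation}
Minkowski's inequality combines \eqref{clipped} and \eqref{dist} into \eqref{mse}.\hfill$\blacksquare$

\end{document}
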